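# HOW MANY INEQUALITIES MUST BE STORED IN DEDUCTIONS FOR 0-1 PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a deduction by Blair's two rules may consult the given system freely, but can store only a limited number of other inequalities, with arbitrary real coefficients. We show that two stored inequalities suffice to refute any system without solutions, and that three suffice to deduce any inequality which every solution satisfies strictly. For $n\ge5$, the number needed for all valid inequalities in $n$ variables is exactly $\lceil n/2\rceil+1$. Even an inequality with a deduction of $O(n)$ steps may require $\Omega(n/\log n)$.

---

Let (S) be a finite system of real linear inequalities in zero-one variables $x_1,\dots,x_n$. We write each inequality as $f\ge0$ and identify it with the affine function $f$. A *solution* is a vertex of the cube $Q=[0,1]^n$ which satisfies (S). We call $f$ *valid* if it is nonnegative at every solution, and *strictly valid* if it is positive at every solution.

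Blair [5] proved that two rules generate all valid inequalities.

*Linear deduction.* From $f_1,\dots,f_q$ deduce any $f$ such that $f\ge\sum\theta_lf_l$ on $Q$ for some $\theta_l\ge0$. By Farkas' lemma, these are the $f$ which are nonnegative at all points of $Q$ satisfying the premises.

*Nameless rule.* If two functions differ only in the constant term and the coefficient of $x_j$, deduce the affine function which agrees with the first when $x_j=0$ and with the second when $x_j=1$. Equivalently, deduce $f$ from

$$\text{(P)}\qquad f+\alpha x_j,\qquad f+\beta(1-x_j).$$

We call an application of the nameless rule *proper* if $\alpha,\beta>0$. Any other application is also a linear deduction, and we treat it as one. In a proper application the premises are distinct, and both are at least $f$ on $Q$.

Blair's completeness proof deduces the first inequality of (P) by induction and sets it aside while it deduces the second. It therefore keeps about one inequality waiting for each variable. We ask how much of this storage is necessary.

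*Registers.* A *deduction with $r$ registers* starts with the function $0$ in each register. Each step applies one rule and writes the conclusion into some register, erasing what was there. A linear deduction may use all rows of (S) and all registers. The nameless rule takes its premises from the registers. We place no bound on the coefficients or on the number of steps. Charging for the rows of (S), and allowing only two summands at a time, would change $r$ by at most an additive constant.

One register gives exactly linear programming. Theorem 1 shows that three registers bring us arbitrarily close to any valid inequality. Theorems 2 and 3 determine the worst-case cost of reaching it exactly. Theorem 4 shows that exact deduction can reproduce the storage requirements of resolution. Related work is discussed in the closing remarks.

**THEOREM 1.** (i) *If* (S) *has no solutions, every inequality can be deduced with two registers.*

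(ii) *If $g$ is valid and $\delta>0$, then $g+\delta$ can be deduced with three registers. Hence three registers suffice for every strictly valid inequality. Two do not always suffice.*

(iii) *If $g$ is valid and $0<\delta\le1/2$, then $g+\delta$ can be deduced with four registers in at most $c\log(1/\delta)$ steps, where $c$ depends only on* (S) *and $g$.*

*Proof.* For $b\in\{0,1\}$, let $Q_j^b$ be the facet $x_j=b$ of $Q$, and read $|x_j-b|$ as the affine function $x_j$ or $1-x_j$. For a vertex $v$ put $d_v=\sum_i|x_i-v_i|$.

A *chain* from a set $A$ of affine functions is a sequence $h_0=0,h_1,\dots,h_L$ of affine functions with the following property. For each $t\ge1$ there are an index $j$, a member $a$ of $A$, and multipliers $\lambda_0,\lambda_1,\mu_0,\mu_1\ge0$, all depending on $t$, such that

$$\text{(1)}\qquad h_t\ge\lambda_bh_{t-1}+\mu_ba\quad\text{on }Q_j^b,\qquad b=0,1.$$

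If the members of $A$ are linearly deducible, a chain can be followed with two registers. Indeed, suppose $h_{t-1}$ is stored. By (1), both $h_t+\alpha x_j$ and $h_t+\alpha(1-x_j)$ are linearly deducible for large $\alpha$. We write the first into the spare register, write the second over $h_{t-1}$, and apply the nameless rule.

We will modify chains as follows. Given an affine function $z$ and a real number $M_0$, possibly negative, define $M_t=\max_b(\lambda_bM_{t-1}+\mu_b)$. Then (1) gives

$$\text{(2)}\qquad h_t+M_tz\ \ge\ \lambda_b(h_{t-1}+M_{t-1}z)+\mu_b(a+z)+\nu_bz\quad\text{on }Q_j^b,$$

where $\nu_b=M_t-\lambda_bM_{t-1}-\mu_b\ge0$. The numbers $M_t$ do not depend on $z$. If $z\ge0$ on $Q$, the last term may be dropped.

**LEMMA 1.** *For $n\ge1$ and $\varepsilon>0$ there is a chain from $\{d_v-\varepsilon:v\in\{0,1\}^n\}$ which ends with $-1$.*

*Proof of lemma.* For $n=1$ take $0,\ x_1-\varepsilon,\ -1$. The last link uses $a=1-x_1-\varepsilon$, with $\lambda_0=\mu_1=1/\varepsilon$ and $\lambda_1=\mu_0=0$.

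Let $h_0,\dots,h_L$ be such a chain for $n-1$ variables. We first arrange that every $\lambda_b$ is positive. Increase each $\lambda_b$ by $\kappa>0$ and replace $h_t$ by $h_t+c_t$, where

$$c_0=0,\qquad c_t=\max_b(\lambda_b+\kappa)\,c_{t-1}+\kappa\max_Q|h_{t-1}|.$$

This preserves (1). For small $\kappa$ we have $c_L<1$, and we divide the last function and its multipliers by $1-c_L$.

Now apply (2) with $z=x_n$ and $M_0=0$. Since $d_v+x_n=d_{(v,0)}$, we obtain a chain in $n$ variables whose last function equals $-1$ on $Q_n^0$. For any $W>0$ we may append $-W(1-x_n)$, using $j=n$, $\lambda_0=W$ and all other multipliers zero.

Continue the chain by applying (2) with $z=1-x_n$ and $M_0=-W$. This is allowed because $d_v+1-x_n=d_{(v,1)}$. As every $\lambda_b$ is positive, $M_L\to-\infty$ when $W\to\infty$. For large $W$ the last function $-1+M_L(1-x_n)$ is therefore at most $-1$ on $Q$, and may be replaced by $-1$. Q.E.D.

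The points of $Q$ satisfying (S) form a compact set. Hence there is $\varepsilon_0\in(0,1]$ such that $d_v-\varepsilon_0$ is linearly deducible from (S) whenever the vertex $v$ is not a solution. If there are no solutions, Lemma 1 yields $-1$ with two registers, and every inequality follows linearly. This proves (i).

For (ii) and (iii), scale so that the coefficients of the variables in $g$ have absolute value at most $1$. Then

$$\text{(3)}\qquad d_v+g\ge0\quad\text{on }Q\text{, for every solution }v.$$

The first register will hold $g+\eta$. We start with $\eta>0$ so large that this is nonnegative on $Q$, and lower $\eta$ in rounds until $\eta\le\delta$.

For (ii), fix the chain of Lemma 1 for $\varepsilon=\min(\varepsilon_0,\delta)$. Suppose $\eta>\delta$ and put $z=g+\eta$. Each $d_v-\varepsilon+z$ is linearly deducible from (S) and $z$: use (3) if $v$ is a solution, and the choice of $\varepsilon_0$ if it is not. By (2) with $M_0=0$, the other two registers can produce the functions $h_t+M_tz$ in turn. The term $\nu_bz$ is supplied by the first register. We arrive at $-1+Mz$, where $M=M_L+2$. Dividing by $M$ replaces $\eta$ by $\eta-1/M$. Since $M$ does not depend on $\eta$, finitely many rounds suffice.

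For (iii), use instead the chain for $\varepsilon_0$, with $z=(g+\eta)/\eta$, and keep $h_t+M_tz$ in the second register. Each link needs one function $d_v-\varepsilon_0+z$. If $v$ is not a solution, it is linearly deducible as before. If $v$ is a solution, it follows linearly from $g+\eta d_v=\eta(d_v-1+z)$. To obtain the latter, put

$$u_i=g+\eta\sum_{l\le i}|x_l-v_l|+\sum_{l>i}|x_l-v_l|.$$

By (3), $u_0\ge0$ on $Q$. On the facet $x_i=v_i$ we have $u_i=u_{i-1}$, and on the opposite facet $u_i\ge g+\eta$. So the third and fourth registers produce $u_n=g+\eta d_v$ in $O(n)$ steps, after which one of them is free to serve as the spare register for the link. A round again ends with $-1+Mz$, where $M=M_L+2$, and this now replaces $\eta$ by $(1-1/M)\eta$. Neither $M$ nor the number of steps in a round depends on $\eta$ or $\delta$. This proves (iii).

It remains to show that two registers do not suffice in (ii). Let (S) be $x_1+x_2+x_3\ge3/2$, let $g=x_1+x_2+x_3-2$, and let $p=(3/5,3/5,3/5)$. We claim that at each stage there is a valid $h$ with $h(p)\ge0$ such that both registers are linearly deducible from (S) and $h$. Since $p$ satisfies (S), it follows that $g+\delta$ cannot be deduced for $\delta<1/5$.

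Initially we take $h=0$, and linear deductions preserve the claim. Consider a proper application with conclusion $f$. By symmetry we may assume its variable is $x_1$. Its premises fill both registers, so afterward both registers are at least $f$ on $Q$. We may thus replace $h$ by $f$, provided $f(p)\ge0$.

For $3/4\le s\le1$ the points

$$p^0(s)=(0,s,s),\qquad p^1(s)=(1,\ 1-2s/3,\ 1-2s/3)$$

satisfy (S), and $p=\frac25p^0(s)+\frac35p^1(s)$. So for each $s$, the function $h$ is nonnegative at one of them at least. Since $h$ is valid, it is nonnegative at $p^0(1)=(0,1,1)$ and at $p^1(3/4)=(1,\frac12,\frac12)$. Two nonempty closed sets covering an interval must meet, so for some $s$ it is nonnegative at both points. The premises then hold at both points. Hence so does $f$, and $f(p)\ge0$. Q.E.D.

We turn to inequalities which may hold with equality at some solutions.

**THEOREM 2.** *Every valid inequality can be deduced with $\max(4,\lceil n/2\rceil+1)$ registers.*

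*Proof.* Define the *rank* $\rho(g)$ to be $0$ if $g\ge0$ at all vertices or $g<0$ at all vertices. Otherwise let

$$\rho(g)=\min_{j,b}\ \max\bigl(\rho(g|_{x_j=b}),\ \rho(g|_{x_j=1-b})+1\bigr).$$

The rank and the two rules are unaffected by renumbering the variables or replacing $x_j$ by $1-x_j$. When $\rho(g)>0$ we may therefore choose $j$ and assume

$$\text{(4)}\qquad \rho(g|_{x_j=0})\le\rho(g),\qquad \rho(g|_{x_j=1})\le\rho(g)-1.$$

**LEMMA 2.** *Every affine function $g$ of $n$ variables has $\rho(g)\le\lceil n/2\rceil$.*

*Proof of lemma.* We may assume $g=\sum w_ix_i-R$ with $0\le w_1\le\dots\le w_n$. Put $W=\sum w_i$. We prove by induction on $n$ that $\rho(g)>s\ge0$ implies $n\ge2s+1$ and

$$\text{(5)}\qquad w_2+w_4+\dots+w_{2s}<R\le W-(w_1+w_3+\dots+w_{2s-1}).$$

This is vacuous for $n=0$. For $s=0$ it follows from the fact that $g$ is negative at some vertices but not all. For $s\ge1$, consider the restrictions to $x_n=0$ and $x_n=1$. They have total weight $W-w_n$ and right-hand sides $R$ and $R-w_n$.

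*Case 1.* One restriction has rank greater than $s$. Then $n-1\ge2s+1$, and (5) for that restriction implies (5) for $g$.

*Case 2.* Otherwise both restrictions have rank greater than $s-1$. The induction hypothesis gives $n\ge2s$ and

$$R-w_n>w_2+w_4+\dots+w_{2s-2},\qquad R\le W-w_n-(w_1+w_3+\dots+w_{2s-3}).$$

Since $w_n\ge w_{2s}\ge w_{2s-1}$, we obtain (5). In turn, (5) gives $W>w_1+\dots+w_{2s}$, so $n\ge2s+1$. Q.E.D.

The next lemma is Lemmas 1 and 2 of [5], with the registers counted.

**LEMMA 3.** *If $g|_{x_j=b}$ can be deduced with $r$ registers from the restriction of* (S) *to $x_j=b$, then $g+\alpha|x_j-b|$ can be deduced from* (S) *with $r$ registers for some $\alpha$.*

*Proof of lemma.* Imitate the given deduction, with each register holding its former content plus some multiple of $|x_j-b|$. A linear deduction remains correct on $Q_j^b$. It becomes correct on all of $Q$ when the multiple added to its conclusion is large enough. Before an application of the nameless rule, raise the smaller of the multiples in the two premises to equal the larger. This is a linear deduction, and it can be done in place. Q.E.D.

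Call $\eta>0$ *small for $g$* if $g+\eta<0$ at every vertex where $g<0$. Such an $\eta$ exists, and it is also small for every restriction of $g$.

**LEMMA 4.** *If $\eta$ is small for $g$, then $g$ can be deduced from the one-row system $g+\eta\ge0$ with $\rho(g)+1$ registers.*

*Proof of lemma.* If $\rho(g)=0$, then $g\ge0$ on $Q$ or $g+\eta<0$ on $Q$, and one linear deduction suffices. Otherwise assume (4). By induction on $n$ and Lemma 3, we deduce some $g+\alpha x_j$ with $\rho(g)+1$ registers. Keeping it, we deduce some $g+\beta(1-x_j)$ with the other $\rho(g)$ registers. The nameless rule gives $g$. Q.E.D.

We now show by induction on $n$ that a valid $g$ can be deduced from (S) with $r=\max(4,\rho(g)+1)$ registers. By Lemma 2 this proves the theorem. For $n=0$ a linear deduction suffices. If $\rho(g)=0$, then either $g\ge0$ on $Q$, or (S) has no solutions and Theorem 1(i) applies.

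Otherwise assume (4). The induction hypothesis and Lemma 3 give some $g+\alpha x_j$. Keeping it, we use three other registers and Theorem 1(ii) to deduce $g+\eta$, with $\eta$ small for $g$. The nameless rule merges these two inequalities into

$$g+\eta x_j.$$

We keep only this, and regard it as a one-row system. Its restriction to $x_j=1$ is $g|_{x_j=1}+\eta$. By (4) and Lemmas 3 and 4, the other $r-1\ge\rho(g)$ registers suffice to deduce some $g+\beta(1-x_j)$ from it. The nameless rule, applied to $g+\eta x_j$ and $g+\beta(1-x_j)$, gives $g$. Q.E.D.

Blair's example of a valid inequality which is not linearly deducible is the passage from $x_1\ge1/2$ to $x_1\ge1$. Its analogue in $n$ variables turns out to be a worst case. From now on let $1\le k\le n$,

$$g=x_1+\dots+x_n-k,\qquad m=\min(k,\ n-k+1),$$

and consider the system

$$\text{(K)}\qquad x_1+\dots+x_n\ge k-\tfrac12 .$$

**THEOREM 3.** *The least number of registers with which $g$ can be deduced from* (K) *is $m+1$. Moreover, if $g+\delta$ is deduced with at most $m$ registers and $L$ applications of the nameless rule, then $\delta\ge2^{-L-1}$.*

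Taking $k=\lceil n/2\rceil$ shows that Theorem 2 is exact for every $n\ge5$. The second assertion shows that the dependence on $\delta$ in Theorem 1(iii) is of the right order, and that for (K) this order does not improve until there are $m+1$ registers.

*Proof.* The restrictions of $g$ to $x_n=0$ and $x_n=1$ have the same form as $g$, with $m$ replaced by $\min(k,n-k)$ and $\min(k-1,n-k+1)$. Both numbers are at most $m$, and one is $m-1$. When such a number is $0$, so is the rank. Hence $\rho(g)\le m$ by induction, and $m+1$ registers suffice by Lemma 4.

For the lower bound, call a vertex $T$ with exactly $k$ ones a *base point*, and identify it with the set of positions of its ones. Let $e_i$ be the $i$th unit vector and let $0<\gamma\le1$. A valid $f$, with coefficients $a_1,\dots,a_n$, is *$\gamma$-loose at $T$* if

$$f(T-\gamma e_i)=f(T)-\gamma a_i\ge0\qquad\text{for all }i\in T.$$

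Since $f(T)\ge0$, this remains true when $\gamma$ is decreased. It is also preserved by linear deduction, because the points $T-\gamma e_i$ lie in $Q$.

**LEMMA 5.** *Let $f_1,\dots,f_q$ be valid for* (K) *and $\gamma$-loose at $T$, where $q\le m-2$. Let $f$ be valid for* (K)*, and suppose there is an index $j$ such that $f(T-\gamma e_i)\ge0$ for all $i\in T\setminus\{j\}$. Then there is a base point at which $f,f_1,\dots,f_q$ are all $\gamma/2$-loose.*

*Proof of lemma.* An *exchange* is a pair $i\in T$, $i'\notin T$. It leads to the base point $T'=T-e_i+e_{i'}$.

Let $u$ be one of $f_1,\dots,f_q$, with coefficients $c_l$. Call an exchange *bad* for $u$ if $u(T')<u(T)/2$. Performing two disjoint bad exchanges would give a base point at which $u<0$, contrary to validity. So the bad exchanges are pairwise intersecting edges of a bipartite graph, and there is one index which occurs in all of them.

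If an exchange avoids this index, then $u$ is $\gamma/2$-loose at $T'$. Indeed, for $l\in T$ we have $\gamma c_l\le u(T)\le2u(T')$, and

$$\gamma c_{i'}=\gamma c_i+\gamma\bigl(u(T')-u(T)\bigr)\le(1-\gamma)u(T)+\gamma u(T')\le2u(T').$$

Let $D$ consist of one such index for each of $f_1,\dots,f_q$. Since $|D|\le k-2$ and $|D|\le n-k-1$, there is an exchange which avoids $D$ and has $i\ne j$. Fix it. Then $f_1,\dots,f_q$ are $\gamma/2$-loose at both $T$ and $T'$.

If $f$ is $\gamma/2$-loose at $T$, we are done. If not, let $a_l$ be its coefficients. Then $j\in T$ and $\gamma a_j>2f(T)\ge0$. Consequently $a_l\le f(T)/\gamma<a_j/2$ for all $l\in T\setminus\{j\}$. By validity,

$$f(T')=f(T-e_j+e_{i'})+a_j-a_i>a_j/2>0.$$

Also

$$a_{i'}=f(T')-f(T)+a_i<f(T')+a_j/2<2f(T').$$

Thus $a_l<2f(T')$ for every $l\in T'$, and $f$ is $\gamma/2$-loose at $T'$. Q.E.D.

Consider a deduction with at most $m$ registers. We claim that after $t$ proper applications there is a base point $T$ at which all registers are $\gamma$-loose, where $\gamma=2^{-t-1}$. This is true initially. The row $g+\frac12$ is $\frac12$-loose at every base point, so linear deductions preserve the claim.

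Suppose $f$ is obtained by a proper application with variable $x_j$. For $i\in T\setminus\{j\}$, the $j$th coordinate of $T-\gamma e_i$ is $0$ or $1$. At this point $f$ agrees with a premise, and so is nonnegative. Apply Lemma 5 to $f$ and the at most $m-2$ registers which do not hold premises. At the resulting base point the two premises are also $\gamma/2$-loose, since they are at least $f$ on $Q$. This proves the claim.

Finally, $g+\delta$ is $\gamma$-loose at a base point only if $\delta\ge\gamma$. Hence $\delta\ge2^{-L-1}$. In particular, $g$ itself is never deduced. Q.E.D.

The same lemma gives a more general result. A *clause* is a disjunction of literals in distinct new zero-one variables $y_j$. We identify the literals $y_j$ and $\neg y_j$ with the functions $y_j$ and $1-y_j$, and write $\ell_C$ for the sum of the literals of $C$.

Let $F$ be a finite set of clauses. A *refutation of $F$ with $r$ registers* starts with blank registers and ends by storing the empty clause. Each step overwrites one register in one of two ways. A *weakening* writes a clause which contains a stored clause or a clause of $F$. A *resolution* writes $C$ when $C\vee y_j$ and $C\vee\neg y_j$ are both stored. Up to an additive constant, the least possible $r$ is the *clause space* of $F$ studied in [1], [9].

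With $g$ and $m$ as above, form the system

$$(\mathrm S_F)\qquad g(x)+\tfrac12\ge0,\qquad g(x)+\ell_C(y)\ge0\quad(C\in F).$$

**THEOREM 4.** *Let $r\le m$. Then $g$ can be deduced from $(\mathrm S_F)$ with $r$ registers and at most $L$ applications of the nameless rule if and only if $F$ has a refutation with $r$ registers and at most $L$ resolutions.*

*Proof.* Given a refutation, store $g+\ell_C$ in place of each clause $C$. Weakenings become linear deductions, and resolutions become applications of the nameless rule. This direction holds for every $r$.

For the converse, note that the solutions of $(\mathrm S_F)$ are all the vertices $(x,y)$ with $g(x)\ge0$. Each valid $f$ can be written uniquely as an affine function $\bar f(x)$ plus positive multiples of literals in distinct variables $y_j$. Let $C(f)$ be the clause formed by these literals. Since $\bar f(x)$ is the minimum of $f(x,y)$ over zero-one $y$, it is valid for (K).

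Call $f$ *loose* at a base point $T$ if $\bar f$ is $\gamma$-loose at $T$ for some $\gamma>0$, and *binding* at $T$ otherwise. Thus $f$ is binding exactly when $\bar f(T)=0$ and some $x_i$ with $i\in T$ has a positive coefficient.

We follow the deduction step by step, constructing a refutation and moving a base point $T$ so that

$$(*)\qquad\text{if a register holds an }f\text{ which is binding at }T\text{, the corresponding clause register holds }C(f).$$

Initially no register is binding. Let $f$ be the next conclusion. If $f$ is loose at $T$ we do nothing, so assume it is binding.

*Case 1.* The step is a linear deduction. Let $y^*$ give the literals of $C(f)$ the value $0$, and all remaining variables $y_j$ the value $1/2$. Then $f(T,y^*)=0$. The premises are nonnegative at $(T,y^*)$, so those with positive multipliers vanish there. For some $i\in T$ we have $f(T-e_i,y^*)<0$, so one of these premises, say $u$, is negative at $(T-e_i,y^*)$. It follows that $u$ is binding at $T$. The literals of $C(u)$ vanish at $y^*$, so $C(u)\subseteq C(f)$. Now $u$ is either stored or is a row $g+\ell_C$ with $C\in F$. In both cases we obtain $C(f)$ by a weakening.

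*Case 2.* The step is a proper application with premises $f+\alpha y_j$ and $f+\beta(1-y_j)$. If a literal in $y_j$ occurs in $C(f)$, the premise which adds a multiple of that literal is binding and has clause $C(f)$. We copy this clause. Otherwise both premises are binding, with clauses $C(f)\vee y_j$ and $C(f)\vee\neg y_j$. We perform one resolution.

*Case 3.* The step is a proper application with variable $x_j$. Both premises have clause $C(f)$. If one is binding at $T$, we copy its clause. If both are loose, then $\bar f(T-\gamma e_i)\ge0$ for all $i\in T\setminus\{j\}$ and all small $\gamma$. Apply Lemma 5 to $\bar f$ and the functions $\bar u$, where $u$ runs over those of the other $r-2$ registers which are loose at $T$. Move $T$ to the resulting base point. There these registers are still loose, and so is $f$. The premises are loose as well, being at least $f$ on the cube. So $(*)$ holds with no change to the clause registers.

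The function $g$ is binding at every base point, and $C(g)$ is empty. When $g$ is stored, $(*)$ shows that the refutation is complete. Resolutions occur only in Case 2, so there are at most $L$ of them. Q.E.D.

**COROLLARY.** *There are systems with $O(N)$ rows and variables, in which the variables have coefficients $0,\pm1$, and valid inequalities for them which can be deduced in $O(N)$ steps but require $\Omega(N/\log N)$ registers in deductions of any length.*

*Proof.* Ben-Sasson and Nordström [4] construct sets of clauses of size $O(N)$ which have resolution refutations of length $O(N)$ and have clause space $\Omega(N/\log N)$. Let $F$ be such a set, and take $n=2N$ and $k=m=N$. An ordinary resolution step amounts to two weakenings and one resolution in our sense. So the first paragraph of the proof of Theorem 4 deduces $g$ from $(\mathrm S_F)$ in $O(N)$ steps. A deduction with $r\le N$ registers gives a refutation with $r$ registers, whence $r=\Omega(N/\log N)$. Q.E.D.

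*Remark 1.* If rounding [6] is allowed as a third rule, three registers suffice for every valid $f$ with integer coefficients and constant term. We deduce $f+\frac12$ by Theorem 1(ii) and round once.

*Remark 2.* The semidefinite cuts of Lovász and Schrijver [13] do not remove the need for storage. Suppose we retain at most $s<\min(k,n-k)$ cuts between steps, and let $P$ be the part of $Q$ satisfying (K) and these cuts. A step adds one inequality $f$ which holds on $N_+(P)$, and then discards cuts as necessary. We show that the retained cuts are always loose at a common base point $T$, so that $g$ never follows from them linearly.

As in Lemma 5, there is an exchange $T'=T-e_i+e_{i'}$ such that all retained cuts are also loose at $T'$. Give probability $(1-\varepsilon)/2$ to each of $T,T'$, and probability $\varepsilon$ to $T-e_i=T'-e_{i'}$. For small $\varepsilon$, the mean $p$ lies in $P$, and so do the means conditioned on the value of any one variable. The moment matrix of this distribution therefore shows that $p\in N_+(P)$.

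Suppose $f$, with coefficients $a_l$, were binding at both $T$ and $T'$. Then $f(T)=f(T')=0$, and $a_l>0$ for some $l\in T$. Validity at $T-e_l+e_{i'}$ gives $a_i=a_{i'}\ge a_l>0$. Hence $f(p)=-\varepsilon a_i<0$, a contradiction. So $f$ and the retained cuts are all loose at $T$, or all loose at $T'$.

*Remark 3.* Blair's rules generate the lift-and-project cuts of Balas, Ceria and Cornuéjols [2]. The length of such deductions is studied in [3], [11]. The closest earlier result on storage is that of Galesi, Pudlák and Thapen [10], who showed that with rounding every system without solutions has a refutation keeping five inequalities. Theorem 1(i) obtains a constant bound without rounding, and shares with their proof the use of large coefficients to record many excluded vertices in one inequality. The earlier storage lower bounds known to us for inequalities with unrestricted coefficients, such as [7], are trade-offs which apply only to short deductions. The register bounds in Theorems 3 and 4 restrict neither the coefficients nor the length.

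Several ingredients come from elsewhere. Advancing an inequality by lifting a refutation of the face it defines is an idea of Chvátal [6]; see [3] for disjunctive cuts. The rank is that of Ehrenfeucht and Haussler [8], and the register count in Lemma 4 is the usual one for tree-like resolution [9]. Protecting one index for each stored line, as in Lemma 5, is adapted from the clause space arguments of [1], [9]. The system (K) is a one-sided form of Jeroslow's example [12]. A sum of zero-one variables is used in place of a continuous variable, as $g$ is in $(\mathrm S_F)$, by Raghavendra and Weitz [14] for a different purpose.
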